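\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\floatname{algorithm}{Mechanism}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathit{OPT}}
\DeclareMathOperator{\Wel}{Wel}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\val}{val}

\begin{document}
\title{Nearly Optimal Bayesian Auctions with Efficient Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller has $m$ items and faces $n$ players whose values are independent and lie in $[1,H]$. She can learn about the prior only through value queries and quantile queries. Chen, Li, Li and Lu showed that $O(mn\log H)$ queries approximate the optimal Bayesian revenue within any factor above $8$ for additive players, and above $24$ for unit-demand players. We show that the same order of non-adaptive queries achieves \emph{any factor above $1$}, by a mechanism that is exactly Bayesian incentive compatible. We prove a matching lower bound for adaptive randomized queries, closing a gap left open in their work. For deterministic queries we also find the leading constant: for every $c>1$ and all Lipschitz sub-additive valuations, the query complexity of a $c$-approximation is $(1+o(1))\,mn\log_c H$ as $H\to\infty$.

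\medskip\noindent
{\bf Keywords:} mechanism design, multi-item auctions, query complexity, Bayesian incentive compatibility
\end{abstract}

\section{Introduction}

An optimal auction is tailored to the distributions of the players' values, and a seller rarely holds a full description of them. Chen, Li, Li and Lu~\cite{CLLL} proposed to measure what she needs by counting oracle queries. A \emph{value query} asks how likely a value is to reach a given threshold. A \emph{quantile query} asks which threshold is reached with a given probability.

For a single item they obtained almost the optimal revenue with logarithmically many queries per distribution. With several items, they feed a rounded prior to a simple mechanism and inherit its approximation ratio, which is $8$ for additive players and $24$ for unit-demand players. Their lower bounds hold for every ratio $c>1$. This leaves open whether the remaining revenue, which may be most of it, requires substantially more queries.

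Two obstacles stand in the way. First, rounding changes the players' utilities in proportion to the welfare, which can be much larger than the revenue. Second, an optimal mechanism is in general only Bayesian incentive compatible (BIC), so each player's incentives depend on the exact distributions of the others. We show that neither obstacle increases the order of the query complexity.

\subsection{Main Results}

Table~\ref{tab} compares our results with those of~\cite{CLLL}. The benchmark is the same throughout: the optimal BIC revenue of a seller who knows the prior.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & Chen et al.~\cite{CLLL} & This paper\\ \hline
Additive & $O(mn\log H)$, $c>8$ & $O(mn\log H)$, $c>1$\\ \hline
Unit-demand & $O(mn\log H)$, $c>24$ & $O(mn\log H)$, $c>1$\\ \hline
Lipschitz sub-additive & --- & $(1+o(1))\,mn\log_cH$, $c>1$\\ \hline\hline
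Adaptive queries & $\Omega\big(\frac{mn\log H}{\log(m\log H)}\big)$ & $\Omega(mn\log H)$\\ \hline
Deterministic adaptive queries & as above & $(1-o(1))\,mn\log_cH$\\ \hline
\end{tabular}
\caption{Upper bounds (top) and lower bounds (bottom) for a constant approximation ratio $c$. The lower bounds are for large $H$. The $o(1)$ terms refer to $H\to\infty$ with $n,m,c$ fixed.}
\label{tab}
\end{table}

For additive and unit-demand auctions, Theorem~\ref{thm:main} gives a $(1+\eps)$-approximation with
\[
O\Big(\eps^{-2}\log H+\eps^{-10}\log\frac{\log 2H}{\eps}\Big)
\]
non-adaptive queries per distribution, for all $n$, $m$ and $H\ge2$. Some of these queries are random, and the players do not see them. Theorem~\ref{thm:det} uses two rounds of deterministic queries, whose answers may be public, and covers all Lipschitz sub-additive valuations. Apart from a term independent of $H$, it needs $\log_cH$ queries per distribution. Theorem~\ref{thm:lower} gives the lower bounds. In particular, once $H$ is large in terms of $n$, $m$ and $\eps$, a $(1+\eps)$-approximation has query complexity $\Theta(mn\eps^{-1}\log H)$.

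The mechanisms of~\cite{CLLL} are dominant-strategy incentive compatible (DSIC), whereas ours are BIC. This cannot be avoided for ratios near $1$: DSIC mechanisms can lose a constant factor against this benchmark with two additive players and two items, even when the prior is known~\cite{Yao}. For one player the two notions coincide. Our results concern queries only, and we do not claim polynomial running time.

\subsection{Discussions}

\subparagraph*{Sample Complexity.}
A random quantile query returns a sample, so sampling mechanisms are also query mechanisms. Gonczarowski and Weinberg~\cite{GW} learn a nearly optimal multi-item auction from $\mathrm{poly}(n,m,H,1/\eps)$ samples; see also~\cite{BCD}. With several players and items, their auction is only approximately BIC. The transformation of Cai, Oikonomou, Velegkas and Zhao~\cite{COVZ} makes it exact, with a number of samples polynomial in the number of types and hence exponential in $m$. In Theorem~\ref{thm:main}, the cost per distribution is logarithmic in $H$ and independent of $n$ and $m$.

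\subparagraph*{Exact Incentives.}
Replicas and surrogates come from~\cite{HKM,BH}, and hiding a bid among samples is also central to~\cite{HT}. Discounting prices to protect revenue is an idea attributed to Nisan, and is combined with replicas in~\cite{DW,RW}. Entropy-regularized selection of surrogates is from~\cite{DHKN,COVZ}.

We use these tools in two ways. In Section~\ref{sec:main}, the replicas of \emph{all} players take part in one VCG mechanism, so no replica has to find a sampled surrogate resembling it. In Section~\ref{sec:det}, surrogates are drawn using only information whose distribution the seller knows exactly, and rejection sampling then corrects each player's own allocation.

\subparagraph*{Bounds Independent of the Market Size.}
We absorb the rounding error on a player's favorite item by rescaling his type. The remaining welfare is bounded in Lemma~\ref{lem:wel}, following the core--tail and ex-ante arguments of~\cite{BILW,CDW16,CM,CZ}.

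Lemma~\ref{lem:flat} implements a reduced form with allocation probabilities that never greatly exceed their means. It uses the decomposition into virtual welfare maximizers of~\cite{CDW12} and the split into heavy and light edges from stochastic matching~\cite{BDH}. The closest work is that of Ahmadian, Cohen and Roghani~\cite{ACR} on sparsifying matchings under independent arrivals. They also mix optimal matchings to obtain a matching of heavy edges that is stable under deleting a vertex. We give a full proof of the edge-by-edge statement we need.

\subsection{Other Related Works}

Hu, Huang, Shen and Wang~\cite{HHSW} interpolate between samples and quantile queries for single-item auctions, and leave the multi-parameter case for future work. Pricing queries~\cite{PSTW,TWZ,JTWZ} reveal only whether a fresh sample exceeds a price, and are thus weaker than the value queries used here.

\subsection{Future Directions}

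We do not know whether the factor $\eps^{-2}$ in Theorem~\ref{thm:main} can be lowered to $\eps^{-1}$, or whether its queries can be made deterministic without an overhead in $n$ and $m$. It is also open how many queries a DSIC mechanism needs to approach the optimal DSIC revenue.

\section{Preliminaries}

\subsection{Bayesian Auctions}

Player $i\in[n]$ has a type $t_i=(t_{ij})_{j\in[m]}\in[1,H]^m$. A \emph{prior} is a product distribution $\cD=\times_{i,j}\cD_{ij}$, and $\cD_i=\times_j\cD_{ij}$. The player's value for a bundle $S$ is $v_i(t_i,S)$, where the function $v_i$ is public. We extend it to lotteries by expectation.

All valuations are \emph{succinct sub-additive}: $v_i(t,\cdot)$ is monotone and sub-additive, $v_i(t,\emptyset)=0$, and $v_i(t,\{j\})=t_j$. Thus
\begin{equation}\label{eq:sub}
0\le v_i(t,S)-t_j\I_{j\in S}\le\textstyle\sum_{k\ne j}t_k.
\end{equation}
A valuation is \emph{Lipschitz} if $|v_i(t,S)-v_i(t',S)|\le\|t-t'\|_1$. Additive valuations $\sum_{j\in S}t_j$ and unit-demand valuations $\max_{j\in S}t_j$ are examples.

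A direct mechanism is \emph{BIC} if, when the others are truthful, reporting truthfully maximizes each player's expected utility and makes it non-negative. Let $\OPT(\cD)$ be the supremum of the revenue over mechanisms that are BIC on the support of $\cD$.

When the prior is known, we may assume that interim payments are non-negative. Indeed, if a player's interim payments have infimum $-a<0$, all his types have utility at least $a$, and he can be charged $a$ more.

\begin{lemma}\label{lem:cmp}
Let $0\le z<z'$. Let $u,u'$ be valuations with $u(S)-z\I_{j\in S}\in[0,e]$ and $u'(S)-z'\I_{j\in S}\in[0,e']$ for all $S$. Suppose their best options in a common menu give item $j$ with probabilities $x,x'$, at prices $P,P'$. Then
\[
P'-P\le z'(x'-x)+e',\qquad x-x'\le\frac{e+e'}{z'-z},\qquad P-P'\le\frac{(e+e')z'}{z'-z}.
\]
\end{lemma}
\begin{proof}
Optimality for $u'$ gives the first inequality, and optimality for $u$ gives $P-P'\le z(x-x')+e$. Add these two to get the second. Add them with weights $z$ and $z'$ to get the third.
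\end{proof}

\subsection{Query Complexity}

A value query $z$ to $\cD_{ij}$ returns $\Pr[t_{ij}\ge z]$. A quantile query $q\in(0,1]$ returns $\val_{ij}(q)=\max\{z:\Pr[t_{ij}\ge z]\ge q\}$. For uniform $q$, the answer has distribution $\cD_{ij}$.

A \emph{query mechanism} makes its queries without seeing the reports, and then runs a direct mechanism. It must be BIC under every prior, for all types and reports in $[1,H]^m$. Expectations include the seller's coins, which the players do not observe. It is a \emph{$c$-approximation} if it earns at least $\OPT(\cD)/c$ under every prior. Its query complexity is the largest number of queries it makes.

\section{Lower Bounds}

As in~\cite{CLLL}, we hide a profitable price inside an equal-revenue distribution. We do so in all $mn$ distributions at once, and make large values so rare that their revenues add up.

Fix $\zeta\in(0,1)$ and $\mu>1$, and let
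\[
R=\frac m\zeta,\qquad r=\frac R{mn},\qquad \rho=\frac{\zeta}{1+\ln H},\qquad z_l=\frac R\rho\,\mu^l\quad(0\le l\le K),
\]
where $K$ is the largest index with $z_K\le H$. We take $H$ large enough that $K\ge2$ and $\rho\mu^2/(\mu-1)^2\le1/2$. The distribution $F$ is supported on $\{1,z_0,\dots,z_K\}$ and has $\Pr[t\ge z_l]=r/z_l$. So a value exceeds $1$ with probability $\rho/(mn)$.

For $1\le a\le b\le K$, \emph{planting the block $(a,b]$} moves the mass of $z_a,\dots,z_{b-1}$ to $z_b$. Price $z_b$ then earns $\lambda r$, where $\lambda=\mu^{b-a}$. Planting changes the answers only to value queries in $(z_a,z_b]$ and quantile queries in $(r/z_b,r/z_a]$. We say that these queries \emph{touch} the block. A query touches at most one block of a disjoint family.

Obtain each $\cD_{ij}$ by planting a block $(a_{ij},b_{ij}]$ in $F$, and put $G=r\sum_{i,j}\lambda_{ij}\ge R$. Given a BIC mechanism for $\cD$, let $x_{ij}(z)$ be the interim probability that $i$ gets $j$ when he reports $z$ for $j$ and $1$ for every other item. Let $\Delta_{ij}=x_{ij}(z_{b_{ij}})-x_{ij}(z_{a_{ij}-1})$ and $\kappa=(1-\frac\rho{mn})^{m-1}$.

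\begin{lemma}\label{lem:plant}
$\OPT(\cD)\ge(1-\zeta)G$, and the mechanism earns at most
\[
R+\kappa r\sum_{i,j}(\lambda_{ij}-1)\Delta_{ij}+4\zeta G.
\]
\end{lemma}
\begin{proof}
Visit the players in order and let each buy at most one item, offering $j$ to $i$ at price $z_{b_{ij}}$. All values other than $t_{ij}$ equal $1$ with probability at least $1-\rho$. This proves the first claim.

For the second, classify a player's types by the number of values above $1$. Types with none pay at most their value, which is at most $m$ in total over the players.

A type with at least two pays at most $m+\sum_jt_{ij}\I_{t_{ij}>1}$. We have $\E[t_{ij}\I_{t_{ij}>1}]\le\lambda_{ij}r(1+\ln H)$, and another value exceeds $1$ with probability at most $\rho$. So these types contribute at most $m\rho+\zeta G$ in total.

It remains to consider the types of $i$ in which only $t_{ij}$ exceeds $1$. Let $y_1<y_2<\cdots$ be the support of $\cD_{ij}$ above $1$, and let $q_l=\Pr[t_{ij}\ge y_l]$. Write $x_l=x_{ij}(y_l)$, let $p_l$ be the corresponding payment, and set $x_0=p_0=0$. Individual rationality, (\ref{eq:sub}) and Lemma~\ref{lem:cmp} give $p_l-p_{l-1}\le y_l(x_l-x_{l-1})+m$. Also $q_ly_l=r$, except at $z_{b_{ij}}$, where it is $\lambda_{ij}r$. These types therefore contribute
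\[
\kappa\sum_lq_l(p_l-p_{l-1})\le r+\kappa r(\lambda_{ij}-1)\Delta_{ij}+m\sum_lq_l.
\]
Summed over $i$ and $j$, the last term is at most $m\rho\mu/(\mu-1)\le m$. All error terms together are at most $3m+\zeta G\le4\zeta G$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $c>1$. For any succinct sub-additive valuations, consider a query mechanism that is a $c$-approximation and makes at most $Q$ adaptive queries.
\begin{enumerate}
\item[(a)] If $H\ge H_0(c)\,m^3$, where $H_0$ depends only on $c$, then $Q=\Omega\big(\frac{mn\ln H}{c\ln c}\big)$ with an absolute implied constant.
\item[(b)] If the queries are deterministic, then $Q\ge(1-o(1))\,mn\log_cH$ as $H\to\infty$ with $n,m,c$ fixed.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $k=K-1$.

(a) Take $\mu=4c-3\le c^4$ and $\zeta=(c-1)/(6c\mu)$. For large $H_0$ we have $z_0\le\sqrt H$, $k\ge8c$ and $k=\Omega(\ln H/\ln c)$. Suppose that $Q\le mnk/(32c)$. Plant the blocks $(\sigma_{ij},\sigma_{ij}+1]$, with the $\sigma_{ij}$ independent and uniform in $[k]$. Then $G=\mu R$.

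Call $(i,j)$ \emph{hit} if a query touches its planted block. Until then, the block is uniform among the untouched ones given the transcript. So each of the first $k/2$ queries to a pair makes a first hit with probability at most $2/k$. At most $2Q/k$ pairs receive more queries than that. The expected number of pairs hit is thus at most $4Q/k$.

Define $x^0_{ij}$ like $x_{ij}$, but with $\cD_{ij}$ replaced by $F$. It does not depend on $\sigma_{ij}$. With the same coins and reports, the two runs coincide unless $(i,j)$ is hit. Hence
\[
\E\Delta_{ij}\le\E\big[x^0_{ij}(z_{\sigma_{ij}+1})-x^0_{ij}(z_{\sigma_{ij}-1})\big]+2\Pr[(i,j)\text{ is hit}].
\]
The first term telescopes over $\sigma_{ij}$ and is at most $2/k$. So the average of $\E\Delta_{ij}$ over the pairs is at most $2/k+8Q/(mnk)\le1/(2c)$. By Lemma~\ref{lem:plant}, the expected revenue is at most
\[
R\Big(1+\frac{2(c-1)}c+4\zeta\mu\Big)<R\Big(1+\frac{3(c-1)}c-\zeta\mu\Big)\le\frac{(1-\zeta)G}{c}.
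\]
This contradicts the approximation guarantee.

(b) Fix $c'>c$ and $\mu>1$. Choose $\zeta$ and an integer $L$ with $\frac{1-\zeta}c-\frac4L-4\zeta\ge\frac1{c'}$. Let $Q_{ij}$ be the number of queries to $(i,j)$ when every distribution is $F$. Form $Q_{ij}+L$ consecutive blocks of length $\ell_{ij}=\lfloor k/(Q_{ij}+L)\rfloor$. Choose $L$ untouched ones and plant one of them uniformly at random, independently across pairs. No answer changes, so $x_{ij}$ does not depend on the block planted in $\cD_{ij}$.

By Lemma~\ref{lem:cmp}, the negative increments of $l\mapsto x_{ij}(z_l)$ have total size at most
\[
\sum_{l\ge1}\frac{2m}{z_l-z_{l-1}}\le\frac{2\rho\mu^2}{(\mu-1)^2}\le1.
\]
So the positive increments total at most $2$. If $\ell_{ij}\ge1$, each increment enters $\Delta_{ij}$ for at most two blocks, and thus $\E\Delta_{ij}\le4/L$. If $\ell_{ij}=0$, then $\lambda_{ij}=1$. Lemma~\ref{lem:plant} now gives $(1-\zeta)G/c\le R+(4/L+4\zeta)G$, so $G/R\le c'$. By convexity,
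\[
\ln c'\ge\frac{\ln\mu}{mn}\sum_{i,j}\ell_{ij}\ge\Big(\frac k{Q/(mn)+L}-1\Big)\ln\mu.
\]
Since $k\ln\mu=(1-o(1))\ln H$, we get $Q\ge(1-o(1))\,mn\ln H/\ln(c'\mu)$. Finally, let $c'\downarrow c$ and $\mu\downarrow1$.
\end{proof}

\section{The Query Complexity for Additive and Unit-Demand Auctions}\label{sec:main}

Here the players are either all additive or all unit-demand. Let $\cX$ be the set of non-negative $n\times m$ matrices whose column sums are at most $1$. In the unit-demand case, the row sums must also be at most $1$. Each $X\in\cX$ is a lottery over allocations (over matchings, in the unit-demand case) that is worth $t_i\cdot X_i$ to player $i$.

Restricting to matchings loses nothing. Giving a unit-demand player only the reported best item of his bundle preserves his truthful utility and does not improve any deviation.

\subsection{The Queries and the Mechanism}

For $\eps\le1/10$, set
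\[
\delta=\eps^2,\qquad\alpha=1-6\eps,\qquad\Gamma=8\eps^{-8},\qquad r=\Big\lceil\frac{4\Gamma}{\eps^2}\ln\frac{1+\ln H}\delta\Big\rceil.
\]
Let $\cD'$ be the prior obtained by rounding values down to powers of $1+\delta$, and let $W_i$ be the support of $\cD'_i$.

The mechanism uses a menu $(\bar x_i(s),\bar p_i(s))_{s\in W_i}$ and a list of $r$ types for each player. A \emph{plan} consists of a map $\Phi:[r]^n\to\cX$ and a price $P_i^k$ for each list entry $(i,k)$. Let $x_i^k$ be the average of row $i$ of $\Phi(\kappa)$ over the tuples $\kappa$ with $\kappa_i=k$. For every entry, a plan must satisfy
\begin{equation}\label{eq:plan}
(x_i^k,P_i^k)=(0,0),\quad\text{or}\quad x_i^k\le\alpha\bar x_i(s)\text{ and }P_i^k=\alpha\bar p_i(s)\text{ for some }s\in W_i.
\end{equation}
The plans form a finite union of polytopes, which does not depend on the lists. Put $g(t,x,P)=t\cdot x-(1-\eps)P$.

\begin{algorithm}[ht]
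\caption{The Replicated Market Mechanism $\cM_{RM}$}
\begin{algorithmic}[1]
\STATE For each $\cD_{ij}$, make value queries at the powers of $1+\delta$ in $[1,H]$, and $r-1$ independent uniform quantile queries. This gives $\cD'$ and $r-1$ samples from each $\cD_i$.
\STATE Let $(\bar x,\bar p)$ be the interim allocations and payments of an optimal mechanism for $\cD'$.
\STATE Insert the report of each player $i$ among his samples at an independent uniform position $\kappa_i$, obtaining a list $t_i^1,\dots,t_i^r$.
\STATE Choose a plan maximizing $\sum_{i,k}g(t_i^k,x_i^k,P_i^k)$, with ties broken as a function of the lists only. Let $C_i^k\ge0$ be the maximum over plans of this sum without the term $(i,k)$, minus the value of that shorter sum at the chosen plan.
\STATE Allocate according to $\Phi(\kappa)$. Charge player $i$ the amount $(1-\eps)P_i^{\kappa_i}+C_i^{\kappa_i}$.
\end{algorithmic}
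\end{algorithm}

\begin{theorem}\label{thm:main}
For all $n,m\ge1$, $H\ge2$ and $\eps\in(0,1/10]$, in additive or unit-demand auctions, $\cM_{RM}$ is BIC and earns at least $(1-294\eps)\OPT(\cD)$. Its queries are non-adaptive, and their number is
\[
O\Big(mn\Big(\eps^{-2}\log H+\eps^{-10}\log\frac{\log 2H}\eps\Big)\Big).
\]
\end{theorem}

\subsection{The Analysis}

We need two lemmas about the finite prior $\cD'$, both proved in Appendix~\ref{app}. Write $\Wel(w)=\max_{X\in\cX}\sum_iw_i\cdot X_i$.

\begin{lemma}\label{lem:wel}
There are maps $f_i:W_i\to[m]$ with the following property. If $w\sim\cD'$ and $\hat w_i$ is $w_i$ with coordinate $f_i(w_i)$ set to zero, then
\[
\E\Wel(\hat w)\le17\,\OPT(\cD')\quad\text{and}\quad\E\Wel(w)\le18(1+\ln H)\,\OPT(\cD').
\]
\end{lemma}

A \emph{rule} is a map $X:\times_iW_i\to\cX$. Its \emph{reduced form} is the collection of expectations $\E[X_{ij}(w)\mid w_i]$.

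\begin{lemma}\label{lem:flat}
If $x$ is the reduced form of some rule, then there is a rule $X$ such that, for all $i$, $j$ and $w$,
\[
X_{ij}(w)\le\Gamma x_{ij}(w_i)\quad\text{and}\quad\E[X_{ij}\mid w_i]\ge(1-5\eps)x_{ij}(w_i).
\]
\end{lemma}

The next lemma transfers revenue between any two priors with the same rounding.

\begin{lemma}\label{lem:transfer}
Let $\cD^*$ and $\cD$ both round to $\cD'$. Consider a mechanism that is BIC on the support of $\cD^*$, with interim rules $(x^*,p^*)$, $p^*\ge0$, and revenue $V$. Let $(\bar x_i(s),\bar p_i(s))$ be the expectation of $(x_i^*(t^*),p_i^*(t^*))$ over $t^*\sim\cD_i^*$, given that $t^*$ rounds to $s$. With this menu in Step~2, $\cM_{RM}$ is BIC under $\cD$ and earns at least $(1-9\eps)V-138\eps\,\OPT(\cD')$.
\end{lemma}
\begin{proof}
\emph{Incentives.} The list of a truthful player consists of $r$ independent draws from his distribution, whatever his position. So, given all lists and $\kappa_i=k$, the positions $\kappa_{-i}$ are uniform, and player $i$'s expected allocation is exactly $x_i^k$. If his type is $t$, his utility is
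\[
g(t,x_i^k,P_i^k)+\sum_{(i',k')\ne(i,k)}g(t_{i'}^{k'},x_{i'}^{k'},P_{i'}^{k'})
\]
minus the maximum of the last sum over plans. That maximum does not depend on his report, and reporting $t$ maximizes the displayed expression. His truthful utility is non-negative, because in any plan entry $(i,k)$ can be changed to $(0,0)$ without affecting the other entries.

From now on all players are truthful. Let $w_i^k$ be the rounding of $t_i^k$. For the chosen plan, define
\[
J=\frac1r\,\E\sum_{i,k}g(t_i^k,x_i^k,P_i^k),\qquad\Pi=\frac1r\,\E\sum_{i,k}P_i^k.
\]
The revenue is at least $(1-\eps)\Pi$. We bound $J$ from both sides in terms of
$B=\sum_i\E\,g(t_i^1,\bar x_i(w_i^1),\bar p_i(w_i^1))$.

\emph{A good plan exists.} The vector $\bar x$ is a reduced form for $\cD'$: draw $t^*\sim\cD^*$ given that it rounds to $w$, and run the given mechanism. Let $X$ be the rule of Lemma~\ref{lem:flat} for $\bar x$. Consider $\Phi(\kappa)=X(w_1^{\kappa_1},\dots,w_n^{\kappa_n})$, and denote its averages by $\tilde x_i^k$.

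Condition on $t_i^k$. Shifting all coordinates of a tuple $\kappa_{-i}$ cyclically gives $r$ tuples that use disjoint list entries. Thus $\tilde x_{ij}^k$ is an average of empirical means, each of $r$ independent copies of a variable in $[0,\Gamma\bar x_{ij}(w_i^k)]$ with expectation at least $(1-5\eps)\bar x_{ij}(w_i^k)$. By Jensen's inequality, its moment generating function is at most that of one such mean. The Chernoff bound therefore applies:
\[
\Pr\big[\tilde x_{ij}^k<\alpha\bar x_{ij}(w_i^k)\bigm| t_i^k\big]\le e^{-\eps^2r/(4\Gamma)}\le\frac\delta{1+\ln H}.
\]
Scale down entries of $\Phi$ so that the averages become $\min\{\tilde x_{ij}^k,\alpha\bar x_{ij}(w_i^k)\}$, and set $P_i^k=\alpha\bar p_i(w_i^k)$. This is a plan. By Lemma~\ref{lem:wel},
\begin{equation}\label{eq:Jlow}
J\ge\alpha B-\frac{\delta(1+\delta)}{1+\ln H}\,\E\Wel(w)\ge\alpha B-36\delta\,\OPT(\cD').
\end{equation}

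\emph{A good plan has high prices.} Fix a list entry and drop its indices. Let it have type $t$, rounding $w$ and outcome $(x,P)$. Let $t^*$ be a type in the support of $\cD_i^*$ that also rounds to $w$. By (\ref{eq:plan}) and the BIC constraints of $t^*$,
\[
t^*\cdot x-P\le\alpha\big(t^*\cdot x^*(t^*)-p^*(t^*)\big).
\]
Put $f=f_i(w)$, $\lambda=t_f/t_f^*$ and $e=t-\lambda t^*$. Then $|\lambda-1|\le\delta$, $e_f=0$, and $|e_j|\le3\delta\hat w_j$ for every $j$. From the identity
$g(t,x,P)=\lambda(t^*\cdot x-P)+(\lambda-1+\eps)P+e\cdot x$ we obtain
\[
g(t,x,P)-\alpha g(t,x^*(t^*),p^*(t^*))\le(\eps+\delta)P-(\eps-\delta)\alpha p^*(t^*)+3\delta\,\hat w\cdot(x+x^*(t^*)).
\]
Average over $t^*$ given $w$, sum over the entries, divide by $r$, and take expectations. The quantity $\frac1r\sum_{i,k}\hat w_i^k\cdot x_i^k$ is the average over $\kappa$ of $\sum_i\hat w_i^{\kappa_i}\cdot\Phi_i(\kappa)$, so its expectation is at most $\E\Wel(\hat w)$. The same bound holds for the term with $\bar x$, which is a reduced form. Hence
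\begin{equation}\label{eq:Jup}
J\le\alpha B+(\eps+\delta)\Pi-(\eps-\delta)\alpha V+102\delta\,\OPT(\cD').
\end{equation}
Since $\delta=\eps^2$, (\ref{eq:Jlow}) and (\ref{eq:Jup}) give $\Pi\ge(1-8\eps)V-138\eps\,\OPT(\cD')$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The number of queries is clear from Step~1. Apply Lemma~\ref{lem:transfer} first with the true prior in the role of $\cD^*$, and $\cD'$ in the role of $\cD$. This gives
$(1+138\eps)\OPT(\cD')\ge(1-9\eps)\OPT(\cD)$, so $\OPT(\cD')\ge(1-147\eps)\OPT(\cD)$. Apply it again with $\cD^*=\cD'$. Then $\cM_{RM}$ is BIC and earns at least $(1-147\eps)\OPT(\cD')$. Its revenue is non-negative, so the two bounds give the theorem.
\end{proof}

\section{The Query Complexity for Sub-Additive Auctions}\label{sec:det}

We now match Theorem~\ref{thm:lower}(b). The idea is to learn the moderate values very accurately, at a cost independent of $H$. A player with a larger value is essentially interested in one item, and coarse quantile queries suffice for him.

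\begin{theorem}\label{thm:det}
Let $c>1$, $\eps\in(0,1/10]$ and $\Lambda=\lceil cmn/\eps\rceil$. For any Lipschitz succinct sub-additive valuations, there is a BIC query mechanism that earns at least $(1-O(\eps))\OPT(\cD)/c$. It makes two rounds of deterministic queries, at most
$mn(\log_cH+\log_c\Lambda+\Lambda^{15}+2)$ in total.
\end{theorem}

All implied constants in this section are absolute. Applying the theorem with a ratio slightly below $c$ and a small enough $\eps$, and using Theorem~\ref{thm:lower}(b), we get the following.

\begin{corollary}
Fix $n$, $m$ and $c>1$. For Lipschitz succinct sub-additive valuations, the least number of deterministic queries that allows a $c$-approximation is $(1+o(1))\,mn\log_cH$ as $H\to\infty$.
\end{corollary}

\subsection{The Queries and the Mechanism}

Let $k=\lceil\log_c(\Lambda H)\rceil$. In the first round, query each distribution at the quantiles $1,c^{-1},\dots,c^{-k}$, and let $R=\max_{i,j,l}c^{-l}\val_{ij}(c^{-l})$. A single posted price earns $R$, so $1\le R\le\min\{H,\OPT(\cD)\}$.

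Any two priors $\cD,\cD^*$ that give these answers satisfy, for all $z>0$,
\begin{equation}\label{eq:tail}
\Pr_{\cD^*}[t_{ij}\ge z]\le\frac{cR}z,\qquad\Pr_{\cD}[t_{ij}\ge z]\ge\frac1c\Pr_{\cD^*}[t_{ij}\ge z]-c^{-k}.
\end{equation}
Indeed, let $q=\Pr_{\cD^*}[t_{ij}\ge z]$. Both bounds are immediate if $q<c^{-k}$. Otherwise some queried quantile lies in $[q/c,q]$, and its answer is at least $z$.

Set
\[
T=\Lambda^5R,\qquad\tau=\Lambda^{-3}R,\qquad h=\Lambda^{-10}R.
\]
In the second round, make value queries at $h,2h,\dots,T$ to each distribution. A \emph{cell} is a non-empty set of all types with a given vector $(\lfloor t_j/h\rfloor)_j$. A value is \emph{high} if it is at least $T$, which has probability at most $\Lambda^{-4}$. A type or cell with no high value is \emph{low}. The answers determine the probability of every low cell.

Among the priors consistent with all answers, the seller selects a prior $\cD^*$ and a mechanism $\cM^*$, BIC on its support, whose revenue $V$ is at least $1-\eps$ times the supremum over all such pairs. Then $V\ge(1-\eps)\OPT(\cD)$. We take the interim payments of $\cM^*$ to be non-negative.

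\subparagraph*{The menu.}
Fix a player $i$, and let $V_i$ be his expected payment in $\cM^*$. Let $s$ range over the cells with $\mu_s=\cD_i^*(s)>0$. Let $\pi_s$ and $p_s$ be his interim lottery and payment in $\cM^*$, averaged over cell $s$.

The menu has one option for each vector $q\ge0$ with $q_0:=1-\sum_sq_s\ge0$. It gives the lottery $\sum_sq_s\pi_s$, and nothing with probability $q_0$, at the price
\[
\sum_sq_s\big((1-\eps)p_s+\lambda_s\big)+\tau\Ent(q),\qquad\Ent(q)=q_0\ln q_0+\sum_sq_s\ln\frac{q_s}{\mu_s}\ge-\ln2.
\]
The numbers $\lambda_s\ge0$ are chosen below. For a valuation $u$, put $U_s(u)=u(\pi_s)-(1-\eps)p_s$. Since relative entropy is non-negative, the best option for $u$ is
\[
q_s(u)=\frac{\mu_se^{(U_s(u)-\lambda_s)/\tau}}{Z(u)},\qquad Z(u)=1+\sum_s\mu_se^{(U_s(u)-\lambda_s)/\tau},
\]
and its utility is $\tau\ln Z(u)\ge0$. Let $P(u)\ge-\tau$ be its price.

Write $v_t=v_i(t,\cdot)$. Let $u_t=\kappa_tv_t$, where $\kappa_t=1$ if $t$ is low and $\kappa_t=1-\eps^2$ otherwise. Choose $\lambda\ge0$ to minimize the coercive function $\E_{t\sim\cD_i^*}[\tau\ln Z(u_t)]+\sum_s\mu_s\lambda_s$. The first-order conditions are
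\begin{equation}\label{eq:kkt}
\E_{t\sim\cD_i^*}\,q_s(u_t)\le\mu_s,\quad\text{with equality if }\lambda_s>0.
\end{equation}

\subparagraph*{The surrogates.}
For a low cell $w$, let $\bar q(w)=\E_{\cD_i^*}[q(v_t)\mid t\in w]$. If $w$ has probability zero, use $q(v_t)$ for a fixed $t\in w$. Valuations within a cell differ by at most $mh$, so
\begin{equation}\label{eq:stable}
q_s(v_t)\le e^{2mh/\tau}\bar q_s(w)\le\bar q_s(w)/(1-\eps)\qquad(t\in w).
\end{equation}
Let $\nu_s$ be the expectation of $(1-\eps)\bar q_s(w)$ given that the player's cell $w$ is low. This number is the same under all consistent priors. A type is low with probability at least $1-\eps$, so (\ref{eq:kkt}) gives $\nu_s\le\mu_s$. Put $\theta=(1-\eps)^2$.

\begin{algorithm}[ht]
\caption{The Rejection Sampling Mechanism $\cM_{RS}$}
\begin{algorithmic}[1]
\STATE Make the two rounds of queries and construct the menus.
\STATE If at least two reports are not low, allocate nothing and charge nothing.
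\STATE If exactly one report $t$ is not low, serve only that player: give him the lottery of option $q(v_t)$ with probability $\theta$, and charge him $\theta P(v_t)$.
\STATE If all reports are low, a player reporting $t\in w$ \emph{proposes} cell $s$ with probability $(1-\eps)\bar q_s(w)$. With the remaining probability, he gets a \emph{filler} cell $s$, drawn in proportion to $\mu_s-\nu_s$. Draw his surrogate from $\cD_i^*$ conditioned on $s$, and run the allocation rule of $\cM^*$ on the surrogates. A proposer keeps his surrogate's bundle with probability $(1-\eps)q_s(v_t)/\bar q_s(w)$. Fillers get nothing. Every player pays his own $\theta P(v_t)$.
\end{algorithmic}
\end{algorithm}

\subsection{The Analysis}

\begin{lemma}\label{lem:ref}
$\E_{\cD_i^*}P(u_t)\ge(1-\eps)^2V_i-O(R/\Lambda)$.
\end{lemma}
\begin{proof}
Expectations are over $t\sim\cD_i^*$. Let $s(t)$ be the cell of $t$, and let $\mathsf H$ be its entropy. A random variable $Y$ on $\{0,1,\dots\}$ has entropy at most $2\E\ln(Y+2)$, by comparison with the distribution $1/((y+1)(y+2))$. By (\ref{eq:tail}), $\E\max\{0,\ln(t_j/(cR))\}\le1$. So $\mathsf H=O(m\ln\Lambda)$.

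Compare the best option of $u_t$ with the point mass on $s(t)$, and take expectations. The terms with $\lambda$ cancel by (\ref{eq:kkt}), leaving
\[
\E\sum_sq_s(u_t)U_s(u_t)\ge\E\,U_{s(t)}(u_t)-\tau(\mathsf H+1).
\]
Let $U^*(t)\ge0$ be the interim utility of $t$ in $\cM^*$. We have
\[
U_s(u_t)=\kappa_t(v_t(\pi_s)-p_s)+(\kappa_t-1+\eps)p_s.
\]
By BIC, this is at most $\kappa_tU^*(t)+\eps p_s$. On each cell, $\kappa_t$ is constant and valuations differ by at most $mh$. Hence
$\E\,U_{s(t)}(u_t)\ge\E[\kappa_tU^*(t)]-mh+(\eps-\eps^2)V_i$. Combining these bounds,
\[
\E\sum_sq_s(u_t)p_s\ge(1-\eps)V_i-\frac{mh+\tau(\mathsf H+1)}\eps\ge(1-\eps)V_i-O(R/\Lambda).
\]
Finally, $P(u_t)\ge(1-\eps)\sum_sq_s(u_t)p_s-\tau$.
\end{proof}

\begin{lemma}\label{lem:true}
Let $P^+=P+\tau\ge0$. Then $\E_{\cD_i}P^+(v_t)\ge\frac1c\E_{\cD_i^*}P^+(u_t)-O(mR/\Lambda)$.
\end{lemma}
\begin{proof}
We split the types according to their high values.

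\emph{No high value.} Here $u_t=v_t\le mT$ and $P(v_t)=\sum_sq_s(v_t)v_t(\pi_s)-\tau\ln Z(v_t)$. Within a cell, this varies by at most $2mh+(e^{2mh/\tau}-1)mT=O(mR/\Lambda)$. Each low cell has the same probability under both priors.

\emph{Only $t_j$ is high.} Let $\varphi_j(z)$ be $P^+$ evaluated at the valuation $S\mapsto z\I_{j\in S}$. It is non-decreasing by Lemma~\ref{lem:cmp}, and $0\le\varphi_j(z)\le z+\tau$. Put $\psi_j(z)=\varphi_j((1-\eps^2/2)z)\I_{z\ge T}$. By (\ref{eq:sub}) and two applications of Lemma~\ref{lem:cmp},
\[
P^+(u_t)-2\eps^{-2}\|t_{-j}\|_1\le\psi_j(t_j)\le P^+(v_t)+2\eps^{-2}\|t_{-j}\|_1.
\]
Under either prior, (\ref{eq:tail}) gives $\E[t_l\I_{t_l<T}]=O(cR\ln\Lambda)$ for each item $l$. Summed over $j$, the error terms thus contribute $O(\eps^{-2}m^2\Lambda^{-4}cR\ln\Lambda)=O(R/\Lambda)$.

On $[1,H]$, the function $\psi_j$ is non-decreasing and at most $2H$. So (\ref{eq:tail}) also gives $\E_{\cD_{ij}}\psi_j\ge\frac1c\E_{\cD_{ij}^*}\psi_j-2/\Lambda$. The event that no other value is high is independent of $t_j$ and has the same probability under both priors. Summing over $j$ gives the required comparison for these types.

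\emph{At least two high values.} It suffices to bound the contribution under $\cD_i^*$. Let $t_j$ be a largest value and $y=\max_{l\ne j}t_l\ge T$. Lemma~\ref{lem:cmp} gives $P^+(u_t)\le\varphi_j(2t_j)+2my$.

An individually rational menu for one buyer and one item earns no more than the best posted price~\cite{Mye}. Hence $\E\varphi_j(2t_j)\le2cR+\tau$. Given $t_{-j}$, we also have $2my\Pr[t_j\ge y]\le2mcR$. Since $\Pr[y\ge T]\le m\Lambda^{-4}$, the total over $j$ is $O(m^3cR\Lambda^{-4})=O(R/\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Each distribution receives $k+1+\Lambda^{15}$ queries. The probabilities in Step~4 are at most $1$ by (\ref{eq:stable}).

Fix a player $i$ with report $t$, and let the others be truthful. If some other report is not low, he gets nothing and pays nothing. Condition on all other reports being low. If $t$ is low, the choice of fillers makes the other surrogates distributed exactly as $\cD_{-i}^*$. So he receives the lottery $\pi_s$ with probability
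\[
(1-\eps)\bar q_s(w)\cdot\frac{(1-\eps)q_s(v_t)}{\bar q_s(w)}=\theta q_s(v_t).
\]
If $t$ is not low, Step~3 gives the same probabilities. In both cases he pays $\theta P(v_t)$. He therefore faces his menu, scaled by a factor that he cannot influence, and $\cM_{RS}$ is BIC.

The other reports are all low with probability at least $1-mn\Lambda^{-4}\ge1-\eps$. By Lemmas~\ref{lem:ref} and~\ref{lem:true}, the revenue is at least
\[
(1-\eps)^3\sum_i\E_{\cD_i}P^+(v_t)-n\tau\ge\frac{(1-\eps)^5V}c-O\Big(\frac{mnR}\Lambda\Big)\ge\frac{1-O(\eps)}c\,\OPT(\cD).\qedhere
\]
\end{proof}

\appendix
\section{Missing Proofs for Section~\ref{sec:main}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:wel}]
Write $\OPT=\OPT(\cD')$. In the mechanisms below, an indifferent player buys.

\emph{Additive players.} Let $\beta_j$ be the least $z$ with $\sum_i\Pr[w_{ij}>z]\le1/2$. Item $j$ sells at price $\beta_j$ with probability at least $1-e^{-1/2}$, so $\sum_j\beta_j\le3\OPT$. Let $y_{ij}=\max\{w_{ij}-\beta_j,0\}$, and let $f_i$ select a largest $y_{ij}$. Let $\rho_i$ be the better of the optimal item-pricing and grand-bundle revenues from one additive buyer with values $y_i$.

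We claim that $\sum_i\rho_i\le2\OPT$. Let each player choose from the menu attaining $\rho_i$ according to $y_i$, and charge him half the price. He requests the chosen items with $y_{ij}>0$, and pays a further $\beta_j$ for each one he receives. Serve the players in order. When $i$ is reached, each item is still available with probability at least $1/2$, regardless of his report. Deny requests at random so that each is granted with probability exactly $1/2$. His interim utility is then half of that in the single-buyer menu, so this mechanism is BIC. This proves the claim.

Let $C_i(z)=|\{j:y_{ij}>z\}|$. Then $\E C_i(z)\le\rho_i/z$. The sum $\sum_j\min\{y_{ij},\rho_i\}$ has variance at most $\int_0^{\rho_i}2z\,\E C_i(z)\,dz\le2\rho_i^2$. By Chebyshev's inequality, the grand bundle sells with probability at least $1/2$ at a price $2\rho_i$ below the mean of this sum. So that mean is at most $4\rho_i$, and
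\[
\E\sum_{j\ne f_i}y_{ij}=\int_0^\infty\E\max\{C_i(z)-1,0\}\,dz\le4\rho_i+\int_{\rho_i}^\infty\E\binom{C_i(z)}2dz\le4.5\rho_i.
\]
Therefore $\E\Wel(\hat w)\le\sum_j\beta_j+4.5\sum_i\rho_i\le12\OPT$.

For the second bound, let $r_j\ge1$ be the best revenue from a single posted price for item $j$. Then $\E\max_iw_{ij}\le r_j(1+\ln H)$ and $\sum_jr_j\le\OPT$.

\emph{Unit-demand players.} Suppose $0\le g_{ij}\le\Pr[w_{ij}\ge\pi_{ij}]$, and all row and column sums of $g$ are at most $1/4$. Then
\begin{equation}\label{eq:post}
\textstyle\sum_{i,j}\pi_{ij}g_{ij}\le2\OPT.
\end{equation}
To see this, offer $j$ to $i$ at price $\pi_{ij}$ independently at random, so that the pair is offered and acceptable with probability $g_{ij}$. Let the players buy at most one item each, in order. With probability at least $1/2$, no other pair in the same row or column is offered and acceptable, and then the sale takes place.

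Now process the atoms of all the $\cD'_{ij}$ in decreasing order of value. Add as much of each atom's mass to $g_{ij}$ as the bounds $1/4$ allow. Let $a_i$ be the value at which row $i$ fills, or $0$ if it never does. Define $b_j$ likewise for columns, and let $T_{ij}=\max\{a_i,b_j\}$. Then $\Pr[w_{ij}>T_{ij}]\le g_{ij}\le\Pr[w_{ij}\ge T_{ij}]$. By (\ref{eq:post}),
\[
\sum_ia_i+\sum_jb_j=4\sum_{i,j}g_{ij}(a_i+b_j)\le8\sum_{i,j}g_{ij}T_{ij}\le16\OPT.
\]
Let $y_{ij}=w_{ij}\I_{w_{ij}>T_{ij}}$, and let $f_i$ select a largest $y_{ij}$. Put $\rho_i=\max_{z>0}z\sum_j\Pr[y_{ij}\ge z]$, attained at $z_i$. Applying (\ref{eq:post}) with prices $z_i$ and probabilities $\Pr[y_{ij}\ge z_i]$ gives $\sum_i\rho_i\le2\OPT$.

The second largest coordinate of $y_i$ has mean at most $\frac12\int_0^\infty\min\{1/4,\rho_i/z\}^2dz=\rho_i/4$. The largest has mean at most $\rho_i(1+\ln H)$, since $y_{ij}\in\{0\}\cup[1,H]$. Both bounds of the lemma follow from $w_{ij}\le a_i+b_j+y_{ij}$.
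\end{proof}

The last proof uses two standard results. The Efron--Stein inequality~\cite{BLM} states that a function $F$ of independent variables satisfies $\Var F\le\sum_i\E(F-F_i)^2$ whenever each $F_i$ ignores the $i$th variable. Russo's formula~\cite{Gri} concerns a random set containing each element independently with probability $p$. It states that the derivative in $p$ of the probability of an increasing event equals the expected number of pivotal elements.

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
It suffices to treat matchings, since the additive case follows by applying that result to each item. Let $\gamma=1/\Gamma$. Call a triple $(i,w_i,j)$ \emph{heavy} if $x_{ij}(w_i)\ge\gamma$, and \emph{light} otherwise. Let $x^h$ be the restriction of $x$ to heavy triples, and let $y=(1-\eps)(x-x^h)$. We write $y_{ij}$ for $y_{ij}(w_i)$.

\emph{Heavy triples.} Draw $p$ uniformly from $[1-\eps,1]$. Let $S$ contain each player independently with probability $p$. Consider the rules that see $(w,S)$ and use only heavy triples of players in $S$. Their reduced forms, averaged over $S$, form a polytope. It contains $(1-\eps)x^h$, as we can restrict the original rule and scale it down.

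Each vertex of this polytope is the unique maximizer of $x'\mapsto\sum_i\E[\theta_i(w_i)\cdot x'_i(w_i)]$ for an open set of weights $\theta$. We may thus take weights whose subset sums are all distinct. The vertex is then implemented by the unique maximum-weight matching $M_\theta(w,S)$ among those allowed. Consequently, for some finitely supported random $\theta$ independent of $(w,p,S)$, the rule
\[
Y(w)=\E_{\theta,S}\,M_\theta(w,S)
\]
has reduced form $(1-\eps)x^h$.

For $i\in S$, the symmetric difference of $M_\theta(w,S)$ and $M_\theta(w,S\setminus\{i\})$ is empty or is a path starting at $i$. Any other component could be exchanged to improve one of the two matchings. So adding $i$ either changes nothing, or matches $i$ and changes the status of exactly one other vertex: an item becomes matched, or a player becomes unmatched.

\emph{Free capacities.} Let $A_i=1-\sum_jY_{ij}$ and $B_j=1-\sum_iY_{ij}$. We claim that, for all constants $c_j$ and functions $c_i(w_i)$,
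\begin{equation}\label{eq:var}
\Var\sum_jc_jB_j\le\frac1\eps\sum_jc_j^2,\qquad\Var\sum_ic_i(w_i)A_i\le\frac2\eps\sum_i\E\,c_i(w_i)^2.
\end{equation}
Fix $\theta$ and $p$, so that the pairs $(w_i,\I_{i\in S})$ are independent. Let $F$ be the sum of the coefficients over the unmatched items, or over the unmatched players, respectively. Let $F_i$ be the same sum with player $i$ deleted from the instance.

In the first case, $(F-F_i)^2$ is $c_j^2$ if $i\in S$ is pivotal for item $j$ being matched, and zero if there is no such item. In the second case, it is at most $c_i(w_i)^2$, plus $c_k(w_k)^2$ if $i\in S$ is pivotal for another player $k\in S$ being unmatched. For fixed $w$, these events are increasing in $S$ and in $S\setminus\{k\}$, respectively. By Russo's formula, the expected number of pivotal players for each of them, averaged over $p$, is at most $1/\eps$.

Efron--Stein thus bounds $\E\Var(F\mid\theta,p)$ by the right-hand sides of (\ref{eq:var}). Since $w$ is independent of $(\theta,p)$, Jensen's inequality gives $\Var\E[F\mid w]\le\E\Var(F\mid\theta,p)$. This proves the claim. Moreover, $F-F_i$ consists of at most one term. So changing one type changes either sum in (\ref{eq:var}) by at most $2\|c\|_\infty$.

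Let $a_i=\E[A_i\mid w_i]$ and $b_j=\E B_j$. Since $x$ is a reduced form,
\[
a_i\ge\eps+\sum_jy_{ij},\qquad b_j\ge\eps+\sum_i\E y_{ij}.
\]
Put $\bar A_i=A_i/a_i$ and $\bar B_j=B_j/b_j$. They lie in $[0,1/\eps]$, and $\E[\bar A_i\mid w_i]=\E\bar B_j=1$.

Consider a row sum $\sum_jy_{ij}\bar B_j$, with the coefficients frozen at a given $w_i$, or a column sum $\sum_iy_{ij}\bar A_i$. Either may be restricted to any fixed set of triples. In (\ref{eq:var}), its coefficients are at most $\gamma/\eps$, and their expected squares sum to at most $\gamma/\eps^2$. Hence its $L^2$ distance from its unconditional mean is at most
\begin{equation}\label{eq:sigma}
\sqrt{2\gamma/\eps^3}+2\gamma/\eps\le2\sqrt{\gamma/\eps^3}=\sqrt{\eps^5/2}=:\sigma.
\end{equation}
This holds both unconditionally and given the type of any one player.

\emph{Light triples.} Call row $i$ good if $\sum_jy_{ij}\bar B_j\le a_i$, and column $j$ good if $\sum_iy_{ij}\bar A_i\le b_j$. Let $Z_{ij}=y_{ij}\bar A_i\bar B_j$ if row $i$ and column $j$ are good, and $Z_{ij}=0$ otherwise. The row and column sums of $Z$ are at most $A_i$ and $B_j$, so $Y+Z\in\cX$.

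Given $w_i$, row $i$ and column $j$ each fail to be good with probability at most $\sigma^2/\eps^2=\eps^3/2$. Therefore
\[
\E[Z_{ij}\mid w_i]\ge(1-\eps)y_{ij}-d_{ij},\quad\text{where }d_{ij}=y_{ij}\max\{0,1-\E[\bar A_i\bar B_j\mid w_i]\}.
\]
The deficits $d_{ij}=d_{ij}(w_i)$ are small in total. By (\ref{eq:sigma}) and the Cauchy--Schwarz inequality,
\begin{align*}
\sum_jd_{ij}&=\E\Big[\bar A_i\sum_{j:d_{ij}>0}y_{ij}(1-\bar B_j)\Bigm|w_i\Big]\le\sigma/\sqrt\eps\le\eps^2,\\
\sum_i\E d_{ij}&=\E\Big[(1-\bar B_j)\sum_{i:d_{ij}>0}y_{ij}\bar A_i\Big]\le\sigma/\sqrt\eps\le\eps^2.
\end{align*}
In the second line we used that $1-\bar B_j$ has mean zero.

Let $Z'_{ij}=d_{ij}$ if $\sum_{k\ne i}d_{kj}\le\eps$, and $Z'_{ij}=0$ otherwise. This condition is independent of $w_i$, and holds with probability at least $1-\eps$ by Markov's inequality. The rows of $Z'$ sum to at most $\eps^2$, and its columns to at most $\eps+\gamma$. Thus
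\[
X=\frac{Y+Z+Z'}{1+2\eps}\in\cX.
\]
On heavy triples, $X_{ij}\le1\le\Gamma x_{ij}$ and $\E[X_{ij}\mid w_i]=\frac{1-\eps}{1+2\eps}x_{ij}$. On light triples, $X_{ij}\le(\eps^{-2}+1)x_{ij}\le\Gamma x_{ij}$. Since $d_{ij}\le y_{ij}$, they also satisfy $\E[X_{ij}\mid w_i]\ge\frac{1-2\eps}{1+2\eps}y_{ij}$. In both cases the expectation is at least $(1-5\eps)x_{ij}$.
\end{proof}

\end{document}
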